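# A Cube-root Law for the Step Size of the Relaxed Two-subgradient Extragradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-subgradient extragradient method (TSEGM) solves a monotone variational inequality over a level set $\{c\le 0\}$ by projecting twice onto one linearization of the constraint. Suppose that the cost operator $A$ is $L_2$-Lipschitz, that $c$ is convex with $L_1$-Lipschitz gradient, and that $\|Ax\|\le K\|c'(x)\|$ on the boundary of the set. Put $\kappa=KL_1/L_2$. The known convergence theorems guarantee step sizes of order $L_2^{-1}(1+\kappa)^{-1}$. The strongly convergent version of Alakoya and Mewomo contains a relaxation parameter, which plays no part in their step size condition. We determine what this parameter can achieve. Up to absolute constants, the largest constant step size for which some constant relaxation gives convergence on all solvable problems of this kind is $L_2^{-1}(1+\kappa)^{-1/3}$. At such step sizes we prove strong convergence to the minimum-norm solution in Hilbert spaces, also under a self-adaptive rule that uses $K$ but neither Lipschitz constant. The matching obstruction is a bilinear problem in $\mathbb R^5$ on which the iterates are trapped away from the solution set. With $k\ge2$ projections onto the same half-space, the exponent $1/3$ becomes exactly $1/(2k-1)$.

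## 1 Introduction

Let $H$ be a real Hilbert space, let $c:H\to\mathbb R$ be convex, and put $C=\{x\in H:c(x)\le0\}$. Given a monotone mapping $A:H\to H$, the variational inequality problem (VIP) asks for $p\in C$ such that

$$\langle Ap,x-p\rangle\ge0\qquad\forall x\in C. \tag{1.1}$$

Its solution set is written $VI(C,A)$.

If $A$ is $L_2$-Lipschitz, the extragradient method of Korpelevich (1976) converges weakly for every step size $\lambda<1/L_2$, at the price of two projections onto $C$ per iteration. Censor et al. (2012) proposed to project instead onto

$$C(w)=\{x\in H:c(w)+\langle c'(w),x-w\rangle\le0\}\supset C,$$

where $c'(w)$ is a subgradient, and asked whether the resulting method converges.

**Algorithm 1.1 (TSEGM)**

$$y_n=P_{C(x_n)}(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{C(x_n)}(x_n-\lambda Ay_n).$$

Weak convergence of this method and its variants was established by He and Wu (2017), Cao and Guo (2020) and Ma and Wang (2022). They assume that $c'$ is $L_1$-Lipschitz and that a bound $K$ on the Lagrange multiplier is available. Their step size conditions have the form

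$$\lambda^2L_2^2+2\lambda KL_1<1, \tag{1.2}$$

sometimes with a local estimate in place of $L_2$. The ratio $\kappa=KL_1/L_2$ compares the curvature of the constraint with the variation of the operator. When it is large, (1.2) is far from Korpelevich's range.

Alakoya and Mewomo (2024) obtained strong convergence to the minimum-norm solution with the following scheme, in which $w_n$ is an inertial extrapolation of $x_n$.

**Algorithm 1.2**

$$\begin{cases}y_n=P_{C(w_n)}(w_n-\lambda_nAw_n),\\ z_n=P_{C(w_n)}(w_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n.\end{cases}$$

Their step sizes are self-adaptive, and the lower bound guaranteed for them is again smaller than $1/(2KL_1)$. The relaxation parameter $\beta_n$ does not enter the step size condition at all. This suggests the following questions.

*Does relaxation allow the TSEGM to take longer steps? Can it restore a step size of order $1/L_2$ regardless of the curvature, and if not, what is the longest step it allows?*

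We answer these questions under the hypotheses of Alakoya and Mewomo, recalled in Assumption 3.1. Write $\beta_n=(1-\alpha_n)\rho_n$.

1. For constant $\lambda$ and $\rho$, strong convergence to the minimum-norm solution holds whenever
$$\lambda^2L_2^2(1+\lambda KL_1)<1\qquad\text{and}\qquad 0<\rho\le\frac1{1+\lambda KL_1}. \tag{1.3}$$
So the curvature enters the bound on $\lambda$ at third order, whereas it enters (1.2) at first order. A self-adaptive form of (1.3) needs $K$, but neither $L_1$ nor $L_2$, and no line search (Theorem 4.4).

2. Conversely, if $\lambda^3L_2^2KL_1$ exceeds an absolute constant, then every constant relaxation fails on some problem. So does every convergent sequence $\rho_n$ with $\alpha_n/\rho_n\to0$, including those that tend to zero. The longest constant step size is therefore of order $L_2^{-1}(1+\kappa)^{-1/3}$.

3. If $k\ge2$ projections are made onto each half-space, the longest constant step size is of order $L_2^{-1}(1+\kappa)^{-1/(2k-1)}$, with constants depending only on $k$ (Theorem 5.5). No fixed $k$ removes the curvature, but $k$ of order $\log(2+\kappa)$ does.

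4. Without anchor and inertia, and from a feasible starting point, relaxation lowers the dependence on $\kappa$ of the worst-case iteration count of the TSEGM from $(1+\kappa)^2$ to $(1+\kappa)^{4/3}$. The latter is optimal among constant parameters that converge on the whole class (Corollary 5.6).

Several of our tools have precedents. Adding a Bregman distance to the squared norm is a device from the study of gradient-projection and proximal-gradient flows (Bolte 2003; Abbas and Attouch 2015). Long extrapolation steps combined with short updates were used by Hsieh et al. (2020) to control noise. The repeated projections are the inner iteration of Nemirovski (2004), and the summable increments in the adaptive rule follow Liu and Yang (2020). The main counterexample uses the classical method of averaging (Sanders et al. 2007).

Near a solution, the TSEGM resembles the forward-backward-half-forward method of Briceño-Arias and Davis (2018), with the gradient of the constraint as the cocoercive part. In that setting, the known enlargement of the step size by under-relaxation is a constant factor (Giselsson 2021). Other methods with linearized constraints are studied by Allibhoy and Cortés (2023), Zhang et al. (2025) and Wu et al. (2026). The last of these obtains accelerated gap bounds with a nested scheme and line searches. Item 4 compares parameter choices within the TSEGM and is not a claim of superiority over such schemes. To our knowledge, neither a cube-root step size nor a matching obstruction has been obtained before.

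Section 2 collects the facts we need. Section 3 states the method, and Section 4 proves its convergence. Section 5 contains the examples that establish optimality, and Section 6 concludes.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$. For a nonempty closed convex set $M\subset H$, the projection $P_M$ is nonexpansive and satisfies

$$\langle x-P_Mx,\;y-P_Mx\rangle\le0\qquad\forall y\in M. \tag{2.1}$$

For a convex function $c$ with $L_1$-Lipschitz gradient, we put

$$D(x,w)=c(x)-c(w)-\langle c'(w),x-w\rangle,\qquad\text{so that}\qquad 0\le D(x,w)\le\tfrac{L_1}2\|x-w\|^2 .$$

**Lemma 2.1** (see Bauschke and Combettes 2017)

(i) *If $A$ is monotone and continuous, then $VI(C,A)$ is closed and convex. A point $p\in C$ belongs to it if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$.*

(ii) *If $F\ge0$ has an $L$-Lipschitz gradient, then $\|F'(x)\|^2\le2LF(x)$.*

(iii) *For all $x,a\in H$, the function $\lambda\mapsto\|x-P_M(x-\lambda a)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

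**Lemma 2.2** (cf. He and Xu 2013) *Let $c$ be convex and continuously differentiable, and suppose that $\|Ax\|\le K\|c'(x)\|$ on $\partial C$. For each $p\in VI(C,A)$ there is $\eta\in[0,K]$ with $Ap=-\eta c'(p)$ and $\eta c(p)=0$.*

*Proof* If $Ap=0$, take $\eta=0$. Otherwise $p\in\partial C$, so $c(p)=0$ and $c'(p)\ne0$. Hence $c$ takes negative values, and $\eta$ is a Lagrange multiplier for minimizing $\langle Ap,\cdot\rangle$ over $C$. Finally, $\eta=\|Ap\|/\|c'(p)\|\le K$. ∎

**Lemma 2.3** (Tan and Xu 1993; Xu 2002) *Let $s_n\ge0$, $\phi_n\ge0$ and $\sum\phi_n<\infty$.*

(i) *If $s_{n+1}\le s_n+\phi_n$, then $\{s_n\}$ converges.*

(ii) *If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n+\phi_n$ for large $n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$, then $s_n\to0$.*

## 3 Proposed Method

**Assumption 3.1** The constants $L_1,L_2,K$ are positive, and the following hold.

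1. The function $c$ is convex and differentiable, and $c'$ is $L_1$-Lipschitz.
2. (a) The mapping $A$ is monotone and $L_2$-Lipschitz. (b) $\|Ax\|\le K\|c'(x)\|$ for all $x\in\partial C$. (c) $VI(C,A)\neq\emptyset$.
3. The sequences $\alpha_n\in(0,1)$, $\xi_n\ge0$ and $\phi_n\ge0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\xi_{n+1}/\alpha_n\to0$ and $\sum\phi_n<\infty$.

**Algorithm 3.2** Fix an integer $k\ge2$ and points $x_0,x_1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\xi_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Starting from $y_n^0=w_n$, compute
$$y_n^j=P_{C(w_n)}(w_n-\lambda_nAy_n^{j-1}),\qquad j=1,\dots,k,$$
and put $y_n=y_n^{k-1}$ and $z_n=y_n^k$.

**Step 3.** Put $m_n=(1-\rho_n)w_n+\rho_nz_n$ and $x_{n+1}=(1-\alpha_n)m_n$.

For $k=2$ this is Algorithm 1.2 with $\beta_n=(1-\alpha_n)\rho_n$. What is new is the choice of $\lambda_n$ and $\rho_n$. With the convention $0/0=0$, define

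$$u_n=y_n-w_n,\qquad v_n=z_n-w_n,\qquad e_n=\lambda_n(Ay_n^{k-2}-Ay_n^{k-1}),$$

$$\ell_n=\max_{d\in\{u_n-v_n,\ \rho_nv_n\}}\frac{2D(w_n+d,w_n)}{\|d\|^2}\le L_1,\qquad h_n=\lambda_nK\ell_n .$$

For a constant step size $\lambda$ we use the dimensionless quantities

$$\sigma=\lambda L_2,\qquad h=\lambda KL_1=\kappa\sigma .$$

**Rule A (constant parameters).** Take $\lambda_n=\lambda>0$ and $\rho_n=\rho\in(0,1]$ such that $\sigma<1$ and

$$\gamma^2(1+h)+(1+\gamma)^2\big(\rho(1+h)-1\big)_+<1, \tag{3.1}$$

where $\gamma=\sigma$ if $k=2$, and $\gamma=(1+\sigma)\sigma^{k-1}/(1-\sigma^{k-1})$ if $k\ge3$.

**Rule B (self-adaptive parameters, $k=2$).** Choose $\delta\in(0,1)$, $\lambda_1>0$ and $\rho_1\in(0,1]$. Put $a_n=\|Aw_n-Ay_n\|/\|w_n-y_n\|$. Let $\Lambda_n$ be the positive root of

$$\Lambda^2a_n^2(1+\Lambda K\ell_n)=\delta^2,$$

with $\Lambda_n=\infty$ if $a_n=0$. Set

$$\lambda_{n+1}=\min\{\Lambda_n,\ \lambda_n+\phi_n\},\qquad \rho_{n+1}=\min\{(1+h_n)^{-1},\ \rho_n+\phi_n\}.$$

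**Remark 3.3**

- For $k=2$, (1.3) implies (3.1). Every step size allowed by (1.2) is allowed by (1.3).
- If $L_2=1$ and $KL_1=1000$, then (1.2) requires $\lambda<0.0005$, while (1.3) permits $\lambda=0.099$ with $\rho=0.01$.
- Rule B costs two extra values of $c$ per iteration. The gradient $c'$ is evaluated only once.

## 4 Convergence Analysis

Assumption 3.1 is in force throughout this section. Fix $p\in VI(C,A)$, let $\eta$ be given by Lemma 2.2, and put

$$F(x)=\eta D(x,p)\ge0,\qquad V_n(x)=\|x-p\|^2+2\lambda_nF(x).$$

Both functions are convex and vanish at $p$, and $F'$ is $KL_1$-Lipschitz. We monitor $V_n$ in place of the distance to $p$.

**Lemma 4.1** *For any $\lambda_n>0$, we have $\|u_n-v_n\|\le\|e_n\|$ and*

$$2\langle v_n,w_n-p\rangle+2\lambda_n\big(F(w_n)+\langle F'(w_n),u_n\rangle\big)\le\|e_n\|^2-\|u_n\|^2-\|v_n\|^2. \tag{4.1}$$

*Proof* We drop the index $n$. The first claim holds because $P_{C(w)}$ is nonexpansive. Applying (2.1) to the last two projections gives

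$$\langle v+\lambda Ay,\,z-p\rangle\le0,\qquad\langle u+\lambda Ay^{k-2},\,v-u\rangle\ge0 .$$

Since $z-p=(v-u)+(y-p)$ and $\lambda Ay=\lambda Ay^{k-2}-e$, it follows that

$$\begin{aligned}\langle v,w-p\rangle&\le-\|v\|^2-\lambda\langle Ay,v-u\rangle-\lambda\langle Ay,y-p\rangle\\&\le-\|v\|^2+\langle u+e,v-u\rangle-\lambda\langle Ay,y-p\rangle .\end{aligned}$$

The first two terms on the right satisfy

$$\begin{aligned}-\|v\|^2+\langle u+e,v-u\rangle&=-\tfrac12\big(\|u\|^2+\|v\|^2+\|v-u\|^2\big)+\langle e,v-u\rangle\\&\le\tfrac12\big(\|e\|^2-\|u\|^2-\|v\|^2\big).\end{aligned}$$

For the last term, we use $\eta c(p)=0$, then $y\in C(w)$, and then monotonicity:

$$\begin{aligned}F(w)+\langle F'(w),u\rangle&=\eta\big(c(w)+\langle c'(w),y-w\rangle\big)+\langle Ap,y-p\rangle\\&\le\langle Ap,y-p\rangle\le\langle Ay,y-p\rangle .\end{aligned}$$

Together these give (4.1). ∎

The next lemma explains the cube root. The first-order change of $F$ along $v_n$ cancels the term $\langle F'(w_n),u_n\rangle$ in (4.1), up to the small vector $u_n-v_n$.

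**Lemma 4.2** *For any $\lambda_n>0$ and $\rho_n\in(0,1]$, we have $V_n(m_n)\le V_n(w_n)-\rho_nE_n$, where*

$$E_n=\|u_n\|^2-(1+h_n)\|e_n\|^2-\big(\rho_n(1+h_n)-1\big)\|v_n\|^2 .$$

*Proof* Since $m_n=w_n+\rho_nv_n$,

$$\begin{aligned}V_n(m_n)-V_n(w_n)={}&2\rho_n\langle v_n,w_n-p\rangle+\rho_n^2\|v_n\|^2\\&+2\lambda_n\rho_n\langle F'(w_n),v_n\rangle+2\lambda_n\eta D(m_n,w_n).\end{aligned}$$

The last term is at most $h_n\rho_n^2\|v_n\|^2$. By (4.1), the whole expression is therefore at most

$$\rho_n\Big[\|e_n\|^2-\|u_n\|^2+\big(\rho_n(1+h_n)-1\big)\|v_n\|^2-2\lambda_n\big(F(w_n)+\langle F'(w_n),u_n-v_n\rangle\big)\Big].$$

Now

$$0\le F(w_n+u_n-v_n)=F(w_n)+\langle F'(w_n),u_n-v_n\rangle+\eta D(w_n+u_n-v_n,w_n).$$

Hence the last term in the bracket, including its sign, is at most $h_n\|u_n-v_n\|^2\le h_n\|e_n\|^2$. ∎

**Lemma 4.3** *Under Rule A or Rule B, the sequences $\{\lambda_n\}$ and $\{\rho_n\}$ converge to positive limits, and there is $\epsilon_0>0$ such that*

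$$E_n\ge\epsilon_0\big(\|u_n\|^2+\|v_n\|^2\big)\qquad\text{for all large }n. \tag{4.2}$$

*Under Rule B, we have $\lambda_n\ge\min\{\lambda_1,\bar\lambda\}$, where $\bar\lambda>0$ solves $\bar\lambda^2L_2^2(1+\bar\lambda KL_1)=\delta^2$.*

*Proof* Consider Rule A. We claim that $\|e_n\|\le\gamma\|u_n\|$. This is immediate for $k=2$.

For $k\ge3$, the map $y\mapsto P_{C(w_n)}(w_n-\lambda Ay)$ is $\sigma$-Lipschitz. Hence $\|e_n\|\le\sigma^{k-1}\|y_n^1-w_n\|$ and

$$\|y_n^1-w_n\|\le\|y_n^1-y_n^k\|+\|v_n\|\le\sigma\|u_n\|+\|u_n\|+\|e_n\|,$$

which proves the claim. It follows that $\|v_n\|\le(1+\gamma)\|u_n\|$. Since $h_n\le h$,

$$E_n\ge\Big[1-\gamma^2(1+h)-(1+\gamma)^2\big(\rho(1+h)-1\big)_+\Big]\|u_n\|^2, \tag{4.3}$$

and (4.2) follows from (3.1).

Now consider Rule B. Since $a_n\le L_2$ and $\ell_n\le L_1$, we have $\Lambda_n\ge\bar\lambda$, which gives the lower bound on $\lambda_n$. By Lemma 2.3(i), both sequences converge. Moreover,

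$$\rho_n\ge\min\big\{\rho_1,\ (1+KL_1\sup\nolimits_j\lambda_j)^{-1}\big\}>0 .$$

The rule ensures that $\lambda_{n+1}^2a_n^2(1+\lambda_{n+1}K\ell_n)\le\delta^2$ and $\rho_{n+1}(1+h_n)\le1$. Passing from $n+1$ to $n$ in the parameters, we obtain

$$\lambda_n^2a_n^2(1+h_n)\le\delta^2+o(1),\qquad\rho_n(1+h_n)\le1+o(1).$$

Since $\|e_n\|=\lambda_na_n\|u_n\|$, we have $\|v_n\|\le2\|u_n\|$ for large $n$, and $E_n\ge(1-\delta^2-o(1))\|u_n\|^2$. ∎

**Theorem 4.4** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.2 with Rule A or Rule B. Then $\{x_n\}$ converges strongly to the minimum-norm solution $\hat x=P_{VI(C,A)}(0)$.*

*Proof* Take $p=\hat x$, put $s_n=V_n(w_n)$, and consider only those $n$ for which (4.2) holds. By Assumption 3.1(3),

$$w_{n+1}=(1-\alpha_n)m_n+\alpha_n\zeta_n,\qquad\zeta_n:=\theta_{n+1}(x_{n+1}-x_n)/\alpha_n\to0 .$$

Also $V_{n+1}\le(1+\phi_n')V_n$, where $\phi_n'=\phi_n/\inf_j\lambda_j$ is summable.

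Let $M=\sup_nV_n(\zeta_n)<\infty$. Convexity and Lemma 4.2 give $s_{n+1}\le(1+\phi_n')\max\{s_n,M\}$. Hence $\{s_n\}$ and $\{w_n\}$ are bounded. Since $\rho_nE_n\le s_n$, so are $\{u_n\}$ and $\{v_n\}$.

Next, compare $w_{n+1}$ with the point $(1-\alpha_n)m_n+\alpha_n\hat x$. By the gradient inequality, convexity and $V_n(\hat x)=0$,

$$V_n(w_{n+1})\le(1-\alpha_n)V_n(m_n)+\alpha_n\langle V_n'(w_{n+1}),\zeta_n-\hat x\rangle .$$

Therefore, for some constant $M'$,

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n+M'\phi_n',$$

where

$$b_n=\langle V_n'(w_{n+1}),\zeta_n-\hat x\rangle-\frac{(1-\alpha_n)\rho_n}{\alpha_n}E_n .$$

We claim that $\limsup b_n\le0$. Otherwise $b_n\ge\varepsilon>0$ along a subsequence, on which we may also assume that $w_n\rightharpoonup x^*$. All limits in the rest of this argument are taken along that subsequence.

The first term of $b_n$ is bounded, so $E_n\to0$. By (4.2), $u_n\to0$ and $v_n\to0$, and hence $w_{n+1}-w_n\to0$. Since $E_n\ge0$, we also have $\|e_n\|^2\le\|u_n\|^2+\|v_n\|^2\to0$. Now (4.1) yields $F(w_n)\to0$, and Lemma 2.1(ii) then yields $F'(w_{n+1})\to0$.

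Since $y_n\in C(w_n)$, we have $c(w_n)\le\|c'(w_n)\|\|u_n\|\to0$. By weak lower semicontinuity, $x^*\in C$. For $x\in C$, (2.1) gives $\langle v_n+\lambda_nAy_n,x-z_n\rangle\ge0$. Consequently,

$$\langle Ax,x-x^*\rangle=\lim\langle Ax,x-y_n\rangle\ge\liminf\langle Ay_n,x-y_n\rangle\ge0 .$$

Thus $x^*\in VI(C,A)$ by Lemma 2.1(i). Since $V_n'(x)=2(x-\hat x)+2\lambda_nF'(x)$, we obtain

$$\limsup b_n\le2\langle\hat x-x^*,\hat x\rangle\le0,$$

a contradiction.

By Lemma 2.3(ii), $s_n\to0$ along the full sequence. Hence $w_n\to\hat x$, and $x_n\to\hat x$ because $\|x_n-w_n\|\le\xi_n\to0$. ∎

## 5 Examples and Optimality of the Step Size

In the following examples $\theta_n=0$ and $\lambda_n=\lambda$. The other parameters are any given sequences with

$$\alpha_n\in[0,1),\qquad\rho_n\in(0,1],\qquad\rho_n\to\rho\in[0,1],\qquad\alpha_n/\rho_n\to0. \tag{5.1}$$

This covers the method with or without the anchor, as well as vanishing relaxation.

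The iteration depends on $\lambda$ and $A$ only through $\lambda A$, and it does not change when $c$ is multiplied by a positive number. We may therefore take $\lambda=1$. It suffices to give problems in which $A$ is $\sigma$-Lipschitz and the constants in Assumption 3.1(1) and 3.1(2)(b) have product $h$.

**Example 5.1 (failure when $\sigma\ge1$)** Let $H=\mathbb C=\mathbb R^2$ and $c\equiv-1$. Let $\zeta$ be a $k$th root of unity with $\operatorname{Re}\zeta\le0$. The mapping $Ax=-\zeta(x-1)$ is monotone and $1$-Lipschitz, and the unique solution is $1$. We have

$$z_n-1=(1+\zeta+\dots+\zeta^k)(x_n-1)=x_n-1 .$$

So the iterates starting at $x_1=0$ remain at $0$.

**Example 5.2 (failure when $\rho h>2$)** For $x=(s,t)\in\mathbb R^2$, let $c(x)=t+\frac h2s^2$ and $Ax=(0,-1)$. The two constants are $h$ and $1$, and the unique solution is $0$. For every $k$,

$$z_n=x_n+(0,1)-\mu(x_n)(hs_n,1),\qquad\mu(x)=\frac{(1+c(x))_+}{1+h^2s^2}.$$

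Where $c<-1$, the map $x_n\mapsto m_n$ is a translation. Where $c>-1$, its Jacobian determinant is

$$1-\rho_n+\rho_nh\mu(x)\,\frac{h^2s^2-1+\rho_n}{1+h^2s^2}.$$

This rational function is positive when $h|s|>1$, so it vanishes only on a null set. Preimages of null sets under each step are therefore null. Thus, for almost every $x_1$, we have $s_n\neq0$ for all $n$.

If such a sequence converged to $0$, then

$$|s_{n+1}/s_n|=(1-\alpha_n)\,|1-\rho_nh\mu(x_n)|\to\rho h-1>1,$$

which is impossible.

The main example treats the remaining case $\rho h\le2$. Its feasible set is a thin neighbourhood of a disc. The iterates rotate slowly in the plane of the disc, and the normal of the half-space follows this rotation. The discrepancy between the last two projections then pushes the iterates outward more strongly than the extragradient step pulls them in.

Write points of $\mathbb R^5=\mathbb R^2\times\mathbb R^3$ as $x=(s,t)$, and denote the two components of a vector by the subscripts $s$ and $t$. Let $J$ be a rotation of $\mathbb R^2$ through $\pm\pi/2$, and let $g\in\mathbb R^3$. For $q\in\mathbb R^2$, put

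$$Bq=(q_1,\ q_1+q_2,\ q_2),\qquad b_0=(1,0,0),\qquad b(q)=b_0+Bq .$$

Then $\|B\|=\sqrt3$. Also $\langle b(q),(1,-1,1)\rangle=1$, so $\|b(q)\|\ge1/\sqrt3$.

Let $\Pi_q$ be the orthogonal projection of $\mathbb R^3$ onto $b(q)^\perp$, and let $P_q(s,t)=(s,\Pi_qt)$. Define

$$S(s,t)=(B^{\mathsf T}t,\ -Bs+g\times t),$$

$$Z(q)=-\big[(-P_qS)^{k-1}(Jq,0)\big]_t,\qquad\Phi(q)=\langle Z(q),Bq\rangle .$$

The operator $S$ is skew. Let $\bar\Phi(R)$ be the mean of $\Phi$ on the circle $\|q\|=R$.

**Lemma 5.3** *For each $k\ge2$, one can choose $J$, $g$, $\omega>0$ and $0<R_1<R_2$ so that the function $\psi(R)=\omega\bar\Phi(R)-\omega^2R^2$ satisfies $\psi(R_1)>0>\psi(R_2)$.*

*Proof* First take $Jq=(-q_2,q_1)$. Write $b=b(q)$, $\hat b=b/\|b\|$ and $Xt=\hat b\times t$. We have $-P_qS(Jq,0)=(0,\Pi_qBJq)$. On $b^\perp$ we have $\Pi_q(g\times t)=\langle g,\hat b\rangle Xt$ and $X^2t=-t$.

Hence $\Phi(q)$ is a polynomial in $g$ of degree at most $k-2$. Up to a sign depending only on $k$, its homogeneous part of degree $k-2$ is

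$$\Phi_*(q)=\langle g,\hat b\rangle^{k-2}\,\langle X^{k-2}\Pi_qBJq,\ Bq\rangle .$$

We show that the mean of $\Phi_*$ is nonzero for some $g$ and some circle.

Suppose that $k$ is odd. Then

$$\langle X\Pi_qBJq,Bq\rangle=\frac{\det(b_0,BJq,Bq)}{\|b\|}=-\frac{\|q\|^2}{\|b\|}.$$

With $g=(1,-1,1)$ we get $\Phi_*(q)=\pm\|q\|^2/\|b\|^{k-1}$, which has constant sign.

Suppose that $k$ is even. The average of $\Phi_*(q)$ over unit vectors $g$ is a fixed nonzero multiple of $\langle\Pi_qBJq,Bq\rangle$. If $\varphi$ is the polar angle of $q$, then $BJq=db/d\varphi$. Since $\Pi_qBq=-\Pi_qb_0$,

$$\langle\Pi_qBJq,Bq\rangle=q_2+\tfrac12(1+q_1)\frac{d}{d\varphi}\log\|b\|^2 .$$

By integration by parts, its mean on a circle equals that of $\frac12q_2\log\|b\|^2$. Now $\|b\|^2=1+2q_1+2q_1q_2+2\|q\|^2$. So the part of $\log\|b\|^2$ that is odd in $q_2$ equals $2q_1q_2-4q_1^2q_2+O(\|q\|^4)$. The mean on the circle of radius $R$ is therefore $-R^4/4+O(R^5)$, which is nonzero for small $R$.

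In both cases there is $R_1>0$ for which the polynomial $g\mapsto\bar\Phi(R_1)$ is not identically zero. Choose $g$ where it does not vanish. Replacing $J$ by $-J$ if necessary, we have $\bar\Phi(R_1)>0$, so $\psi(R_1)>0$ for small $\omega$.

Finally, $Z(q)\perp b(q)$ gives $|\Phi(q)|=|\langle Z(q),b_0\rangle|\le\|S\|^{k-1}\|q\|$. Hence $\psi(R)<0$ for large $R$. ∎

**Theorem 5.4** *For each $k\ge2$ there is a constant $\Gamma_k$ with the following property. Suppose that (5.1) holds, $\sigma\le1$, $\rho h\le2$ and $h\sigma^{2k-2}\ge\Gamma_k$. Then there is a problem in $\mathbb R^5$ satisfying Assumption 3.1(1)–(2), with $C$ compact and $A$ affine with skew linear part, such that*

$$\liminf_{n\to\infty}\operatorname{dist}\big(x_n,VI(C,A)\big)>0$$

*for all $x_1$ in a nonempty open set.*

*Proof* Fix the data of Lemma 5.3. Choose $r_0>0$ with

$$4r_0R_2<\min\{\psi(R_1),-\psi(R_2)\}, \tag{5.2}$$

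and put $b_*=1+4R_2$. Define $r$ and $\tau$ by

$$r=5b_*/h=r_0\tau^{2k-2}.$$

Then $(\tau/\sigma)^{2k-2}\le5b_*/(r_0\Gamma_k)$. By taking $\Gamma_k$ large, we can make $\tau/\sigma$, and hence $\tau$, as small as we wish. All implied constants below depend only on $k$.

Let $Q=\{(s,0):\|s\|\le3R_2/\tau\}$, and define

$$c(x)=\frac{\operatorname{dist}(x,Q)^2-r^2}{2r},\qquad A(s,t)=\tau S(s,t)+(\omega\tau^kJs,\ -b_0).$$

The linear part $A_0=\tau S+O(\tau^2)$ of $A$ is skew, and $\|A_0\|\le\sigma/8$ when $\tau/\sigma$ is small. The gradient $c'$ is $(1/r)$-Lipschitz and has norm $1$ on $\partial C$. On $C$ we have $\|Ax\|\le1+6R_2+O(\tau)\le5b_*$. So the two constants have product $5b_*/r=h$. A solution exists because $C$ is compact.

Since $\rho\le2/h=2r/(5b_*)$, there is $N$ such that

$$\rho_n\le\frac r{2b_*},\qquad\alpha_n\le\rho_n\tau^{2k+1}\qquad\text{for all }n\ge N. \tag{5.3}$$

The function $\Phi(q)-\bar\Phi(\|q\|)$ has mean zero on every circle about the origin. Integrating it in the polar angle, we obtain a smooth function $W$ on $\mathbb R^2\setminus\{0\}$ with

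$$\langle W'(q),Jq\rangle=\Phi(q)-\bar\Phi(\|q\|).$$

Put

$$q=q(x)=\tau s+\tau^2B^{\mathsf T}t,\qquad I(q)=\tfrac12\|q\|^2+\tau^kW(q).$$

Let $U$ be the set of points $x$ satisfying

$$\tfrac12R_1<\|q\|<2R_2,\qquad\tfrac12R_1^2<I(q)<\tfrac12R_2^2, \tag{5.4}$$

$$\tfrac12r<\|t\|<2r,\qquad\angle(t,b(q))<\tau^{k-1/2}. \tag{5.5}$$

Since $(q,t)$ are linear coordinates on $\mathbb R^5$, the set $U$ is nonempty, open and bounded. We show that $x_n\in U$ and $n\ge N$ imply $x_{n+1}\in U$. Write $x=x_n$, $u^j=y_n^j-x$, $u=u^{k-1}$ and $v=u^k$. A superscript $+$ refers to $x_{n+1}$.

**Step 1: the projections.** We have $\tau s=q+O(\tau^{2k})$, so $P_Qx=(s,0)$. With $\nu=t/\|t\|$, it follows that

$$C(x)=\{(s',t'):\langle\nu,t'\rangle\le d\},\qquad d=\frac{\|t\|^2+r^2}{2\|t\|}\in\Big[r,\frac{5r}4\Big].$$

Moreover,

$$-Ax=(-\omega\tau^{k-1}Jq,\ b(q))+O(\tau^{2k-1}).$$

Let $P$ be the orthogonal projection onto $(0,\nu)^\perp$. By (5.5), $P=P_q+O(\tau^{k-1/2})$.

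Suppose that $u^{j-1}=O(\tau^{k-1})$, as is true for $u^0=0$. Then the component of $x-A(x+u^{j-1})$ along $(0,\nu)$ is $\|t\|+\langle\nu,b(q)\rangle+O(\tau^k)>1/2>d$. So this point is projected onto the boundary of $C(x)$, and

$$u^j=(d-\|t\|)(0,\nu)-PAx-PA_0u^{j-1}. \tag{5.6}$$

In components,

$$u^j_s=-\omega\tau^{k-1}Jq+O(\tau^k),\qquad u^j_t=(d-\|t\|)\nu+f^j, \tag{5.7}$$

where

$$f^j\perp\nu,\qquad f^j=b(q)-\langle b(q),\nu\rangle\nu+O(\tau^k)=O(\tau^{k-1/2}). \tag{5.8}$$

In particular, $u^j=-\omega\tau^{k-1}(Jq,0)+O(\tau^{k-1/2})$. By induction, (5.6)–(5.8) hold for $j=1,\dots,k$.

Subtracting consecutive instances of (5.6) gives $v-u=(-PA_0)^{k-1}u^1$. Hence

$$(v-u)_t=\omega\tau^{2k-2}\big(Z(q)+O(\tau^{1/2})\big). \tag{5.9}$$

**Step 2: (5.4) persists.** The projection does not affect the $s$-component, so

$$v_s=-\omega\tau^kJ(s+u_s)-\tau B^{\mathsf T}(t+u_t).$$

Using (5.7) and (5.9), we get

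$$\begin{aligned}q(v)&=-\omega\tau^kJ(\tau s+\tau u_s)-\tau^2B^{\mathsf T}t+\tau^2B^{\mathsf T}(v-u)_t\\&=-\omega\tau^kJq+\tau^{2k}\Big[-\omega^2q-\frac{r_0}rB^{\mathsf T}t+\omega B^{\mathsf T}Z(q)+O(\tau^{1/2})\Big].\end{aligned}$$

By (5.3), $q^+-q=\rho_n\big(q(v)+O(\tau^{2k+1})\big)=O(\rho_n\tau^k)$, and $\rho_n=O(\tau^2)$. Taylor's formula and the definition of $W$ now give

$$\begin{aligned}I(q^+)-I(q)&=\langle q+\tau^kW'(q),\ q^+-q\rangle+O(\rho_n^2\tau^{2k})\\&=\rho_n\tau^{2k}\Big[\psi(\|q\|)-\frac{r_0}r\langle Bq,t\rangle+O(\tau^{1/2})\Big].\end{aligned}$$

Here $|\langle Bq,t\rangle|/r\le2\sqrt3\,\|q\|$.

If $I(q)$ is within $\tau$ of $R_1^2/2$, then $\|q\|=R_1+O(\tau)$, and the bracket is positive by (5.2). Likewise, it is negative if $I(q)$ is within $\tau$ of $R_2^2/2$. In all cases $|I(q^+)-I(q)|=O(\tau^{2k})<\tau$. So the bounds on $I$ persist.

The bounds on $\|q\|$ persist because $R_1-O(\tau^k)\le\|q\|\le R_2+O(\tau^k)$ on $U$ and $q^+-q=O(\tau^k)$.

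**Step 3: (5.5) persists.** By (5.7),

$$t^+=(1-\alpha_n)\,l\,(\nu+\chi f^k),\qquad l=(1-\rho_n)\|t\|+\rho_nd,\qquad\chi=\rho_n/l .$$

We have $\frac12(1+\rho_n)r\le l\le2r-\frac34\rho_nr$. By (5.3), $\chi\le1/b_*$, so $\chi\le1$ and $\chi\|b(q)\|\le1$.

Since $f^k\perp\nu$ and $\|f^k\|^2=O(\tau r)$,

$$\frac r2<(1-\alpha_n)l\le\|t^+\|\le l+\tfrac12\rho_n\chi\|f^k\|^2<2r .$$

Let $\vartheta=\angle(\nu,b(q))$. The direction of $\nu+\chi\big(b(q)-\langle b(q),\nu\rangle\nu\big)$ is obtained by turning $\nu$ towards $b(q)$ through the angle

$$\arctan\big(\chi\|b(q)\|\sin\vartheta\big)\in[\chi\vartheta/2,\ \vartheta].$$

The lower bound holds because $\|b(q)\|\ge1/\sqrt3>1/2$ and $\vartheta$ is small. The error in (5.8) changes this direction by $O(\chi\tau^k)$. Also $b(q^+)-b(q)=O(\rho_n\tau^k)=O(\chi\tau^k)$. Therefore

$$\angle(t^+,b(q^+))\le(1-\chi/2)\,\tau^{k-1/2}+O(\chi\tau^k)<\tau^{k-1/2}.$$

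**Step 4: the set $U$ is reached and avoids the solutions.** The vectors $u^j$ are continuous functions of $x\in\mathbb R^5$. This follows from the formula for the projection onto a half-space, because $c'(x)=0$ only where $c(x)<0$.

By Lemma 2.2, $u^1$ vanishes on $VI(C,A)$. By (5.7), it is bounded away from zero on $U$. Since $U$ is bounded, it lies at positive distance from $VI(C,A)$.

It remains to show that each map $x_n\mapsto x_{n+1}$ is onto. Let $\|x\|$ be large, and put $\Delta=\operatorname{dist}(x,Q)$ and $\mathbf n=(x-P_Qx)/\Delta$. Since $0\in C(x)$ and $\|A_0\|\le1/8$, induction gives $\|y^j\|\le2(\|x\|+1)$. Hence $\|Ay^{k-1}\|\le\Delta/2$, and

$$\langle\mathbf n,v\rangle=\min\Big\{-\langle\mathbf n,Ay^{k-1}\rangle,\ -\frac{\Delta^2-r^2}{2\Delta}\Big\}\ge-\frac\Delta2 .$$

Also $\langle\mathbf n,x\rangle\ge\Delta$, because $0\in Q$. Thus $\|x+\beta v(x)\|\ge\Delta/2\to\infty$ as $\|x\|\to\infty$, uniformly in $\beta\in[0,1]$. By homotopy invariance of the Brouwer degree, $x\mapsto x+\rho_nv(x)$ is onto, and so is its multiple by $1-\alpha_n$.

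The map $x_1\mapsto x_N$ is therefore continuous and onto. The preimage of $U$ under it is the required open set. ∎

We can now answer the questions of Section 1. Fix $L_1,L_2,K$, the integer $k$, and the sequences in Assumption 3.1(3). Call a pair $(\lambda,\rho)\in(0,\infty)\times(0,1]$ *safe* if Algorithm 3.2 with these constant parameters converges strongly to the minimum-norm solution for every problem satisfying Assumption 3.1, all initial points and all admissible $\theta_n$. Let $\lambda_k^*$ be the supremum of those $\lambda$ that belong to a safe pair.

**Theorem 5.5** *Every pair allowed by Rule A is safe. Every safe pair satisfies*

$$\sigma<1,\qquad\rho h\le2,\qquad h\sigma^{2k-2}<\Gamma_k. \tag{5.10}$$

*Consequently, with $\kappa=KL_1/L_2$,*

$$\frac1{3L_2(1+\kappa)^{1/(2k-1)}}\ \le\ \lambda_k^*\ \le\ \frac{(1+\Gamma_k)^{1/(2k-1)}}{L_2(1+\kappa)^{1/(2k-1)}} .$$

*In particular, for the relaxed TSEGM, $\lambda_2^*$ is of order $L_2^{-1}(1+\kappa)^{-1/3}$.*

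*Proof* The first statement is Theorem 4.4. The three conditions in (5.10) follow, in turn, from Example 5.1, Example 5.2 and Theorem 5.4. Since $h=\kappa\sigma$, they imply $(1+\kappa)\sigma^{2k-1}<1+\Gamma_k$, which is the upper bound.

For the lower bound, take

$$\sigma=\tfrac13(1+\kappa)^{-1/(2k-1)},\qquad\rho=(1+h)^{-1}. \tag{5.11}$$

Then $\gamma\le2\sigma^{k-1}$, and

$$\gamma^2(1+h)\le4\sigma^{2k-2}+4\kappa\sigma^{2k-1}\le\tfrac49+\tfrac4{27}=\tfrac{16}{27}.$$

So (3.1) holds. ∎

Two consequences are worth noting. First, the constant $2$ in (5.10) is asymptotically exact: for any fixed $\rho h<2$, condition (3.1) holds once $\rho$ and $\gamma^2(1+h)$ are small enough. Second, if $2k-1\ge\log_2(1+\kappa)$, then (5.11) gives a safe step size of at least $1/(6L_2)$.

Although the product $\rho\lambda$ can never exceed $2/(KL_1)$, the longer step is useful, because rotations are damped at a rate governed by $\rho\lambda^2$. To quantify this, we use the residual

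$$\mathcal R(x)=L_2\,\|x-P_{C(x)}(x-Ax/L_2)\|.$$

It does not depend on the parameters of the method, and by Lemma 2.2 it vanishes exactly on $VI(C,A)$.

**Corollary 5.6** *Let $k=2$, and run Algorithm 3.2 with constant $(\lambda,\rho)$ and $\alpha_n=\theta_n=0$. Consider problems satisfying Assumption 3.1(1)–(2), and starting points $x_1\in C$ with $\|x_1-p\|+\|Ap\|/L_2\le R_0$ for some solution $p$.*

(i) *With the parameters (5.11), for every $N\ge1$,*
$$\min_{n\le N}\mathcal R(x_n)^2\le\frac{30\,(1+\kappa)^{4/3}L_2^2R_0^2}{N}.$$

(ii) *Let $(\lambda,\rho)$ satisfy (5.10), as it must if the method is to converge on all such problems. Let $0<\varepsilon\le L_2R_0/2$. On some such problem, the number of iterations needed to reach $\mathcal R(x_n)\le\varepsilon$ is at least*
$$\max\Big\{\frac{(1+\kappa)^{4/3}}{24(1+\Gamma_2)^{1/3}},\ \frac{\rho(1+\kappa)^2}{72}\Big\}\,\frac{L_2^2R_0^2}{\varepsilon^2}.$$

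*Proof* (i) Since $x_1\in C$, we have $F(x_1)\le\langle Ap,x_1-p\rangle$, so $V_1(x_1)\le R_0^2$. Lemma 4.2 and (4.3) do not involve $\alpha_n$, and they give

$$\tfrac{11}{27}\,\rho\sum_n\|u_n\|^2\le R_0^2 .$$

By Lemma 2.1(iii), $\mathcal R(x_n)\le\|u_n\|/\lambda$. It remains to note that

$$\frac1{\rho\lambda^2}=L_2^2\Big(\frac1{\sigma^2}+\frac\kappa\sigma\Big)\le12L_2^2(1+\kappa)^{4/3}.$$

(ii) In $\mathbb R^2$, take $c\equiv-1$, $A=(2\varepsilon/R_0)J$ and $\|x_1\|=R_0$. With $a=2\lambda\varepsilon/R_0<1$, we have

$$x_{n+1}=(1-\rho a^2)x_n-\rho aJx_n,\qquad\text{so}\qquad\|x_{n+1}\|\ge(1-n\rho a^2)R_0 .$$

The inequality $\mathcal R(x)\le\varepsilon$ means $\|x\|\le R_0/2$. Reaching it therefore takes at least $R_0^2/(8\rho\lambda^2\varepsilon^2)$ iterations.

By (5.10), $\rho\sigma(1+\kappa)<3$ and $(1+\kappa)\sigma^3<1+\Gamma_2$. Hence

$$\frac1{\rho\sigma^2}\ge\frac{1+\kappa}{3\sigma}\ge\frac{(1+\kappa)^{4/3}}{3(1+\Gamma_2)^{1/3}}\qquad\text{and}\qquad\frac1{\rho\sigma^2}\ge\frac{\rho(1+\kappa)^2}9 ,$$

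which gives both bounds. ∎

## 6 Conclusion

For monotone Lipschitz variational inequalities with a smooth convex constraint and the boundary bound $K$, we have determined the order of the longest constant step size that constant relaxation allows in the TSEGM. It is $L_2^{-1}(1+\kappa)^{-1/3}$, compared with $L_2^{-1}(1+\kappa)^{-1}$ without relaxation. Strong convergence to the minimum-norm solution holds at this step size, and also under a self-adaptive rule that does not use the Lipschitz constants. With $k$ projections per half-space, the exponent is $1/(2k-1)$.

The constants $\Gamma_k$ have not been computed, and the adaptive rule still requires $K$. The counterexamples concern constant step sizes and convergent relaxation sequences. Whether oscillating parameters can improve the exponent remains open.
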